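# When Is Separability Necessary in Undiscounted Bandit Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Keller and Rady showed that a separability condition makes the Markov equilibria of undiscounted bandit games depend on beliefs only through the myopic and the full-information payoff. We determine how far this condition can be relaxed when there are finitely many states and each risky arm, as well as the background signal, follows its own Lévy process. Their symmetric strategy is an equilibrium for arbitrarily weak background signals only if separability holds. For a single background intensity $k_0$ and $N$ players, separability is still necessary if the likelihood ratios of inconclusive news span a factor below $1+(N-1)/[k_0(k_0+N)]$. This bound is sharp: above it, we construct non-separable games in which their strategy is an exact equilibrium. Finally, take identical Brownian arms, a Brownian background signal and at least four states with distinct means. Then a continuous symmetric Markov perfect equilibrium can depend on the two payoffs alone only if the game is separable at some background intensity.

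KEYWORDS: Strategic Experimentation, Two-Armed Bandit, Separability, Lévy Process.

*JEL* CLASSIFICATION NUMBERS: C73, D83.

## Introduction

We study the limits of an invariance result for undiscounted games of strategic experimentation. Building on Bolton and Harris (2000), Keller and Rady (2010) consider players who divide a resource between a safe and a risky arm and also receive a free background signal. Their separability condition requires the expected change in a player's continuation payoff to be proportional to the total intensity at which information is produced. Under this condition, equilibrium actions can be read off from the myopic payoff of the risky arm and the expected full-information payoff. In particular, there is a symmetric equilibrium strategy $\kappa^\dagger$ in closed form, whatever the process that generates payoffs.

Any extension of their characterization has to retain $\kappa^\dagger$ as an equilibrium. We ask for which games this is possible. We assume finitely many states and let the background signal and the $N$ arms be $N+1$ possibly different Lévy processes with finite Lévy measures.

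We first prove a converse (Theorem 1). If $\kappa^\dagger$ is an equilibrium along a sequence of background intensities tending to zero, the game is separable. A single intensity $k_0$ is enough when inconclusive news is not too large. Let $\Lambda$ be the largest likelihood ratio in favour of a good state that such news can carry, multiplied by the largest in favour of a bad state. The requirement is

$$\Lambda<R=1+\frac{N-1}{k_0(k_0+N)}.$$

Here $R$ is the width, in odds, of the region where $\kappa^\dagger$ uses both arms. The requirement always holds when the sources are Brownian.

We then show that $R$ cannot be raised (Theorem 2). For any bound above $R$, there is a non-separable game with $\Lambda$ below that bound in which $\kappa^\dagger$ is an exact equilibrium. In this game the arms and the background signal have no type of inconclusive news in common.

For identical Brownian arms and a Brownian background signal, we do not need to prescribe the strategy (Theorem 3). With four or more states with distinct means, the mere fact that a continuous symmetric equilibrium is some function of the myopic and full-information payoffs forces separability at some background intensity.

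The closest earlier work is Keller and Rady (2020), which verifies that $\kappa^\dagger$ is the unique symmetric equilibrium in Lipschitz strategies for finitely many states and a common Lévy law. That paper lists the common law among the crucial assumptions, because the generator of beliefs would otherwise fail to be linear in total experimentation. This shows that the derivation breaks down, but leaves open whether the conclusion does. To our knowledge, no converse has been proved. Cohen and Solan (2009) treat a single discounting agent with Lévy payoffs. Keener (1985) solves a single-agent, two-state problem with two different experiments, including the undiscounted case. Neither paper addresses the present question.

Section 1 describes the game and Section 2 gives three specifications. Section 3 states and proves the theorems. Section 4 notes what remains open.

## 1 Undiscounted Bandits with Several Sources

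There are $N\ge2$ players, time is continuous, and nobody discounts. A state $\ell$ is drawn from a finite set $\Theta$. The safe arm pays $s$ per unit of time, and every risky arm has expected flow payoff $\mu_\ell\ne s$. A state is *good* if $\mu_\ell>s$ and *bad* otherwise. Both kinds occur, and we reserve the letters $i$ and $j$ for a good and a bad state.

Information comes from sources $n=0,\dots,N$, which are independent given the state. Source $n$ is the sum of a Brownian motion with drift $\rho_{n,\ell}$ and volatility $\sigma_n>0$ and a compound Poisson process with Lévy measure $\nu_{n,\ell}$ of total mass $\bar\nu_{n,\ell}$. For $n\ge1$ it is player $n$'s risky payoff process, which she runs at a speed $k_n\in[0,1]$ of her choice. Source 0 is the background signal and runs at the fixed speed $k_0>0$. We assume that its law in any good state differs from its law in any bad state; for the arms this is automatic. All actions and outcomes are public.

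Let $\pi$ be the common belief, an element of the simplex $\Delta$. Let $m$ be the expectation of $\mu$ and $f$ that of $s\vee\mu$. Put

$$a_i=\pi_i(\mu_i-s),\qquad b_j=\pi_j(s-\mu_j),\qquad a=\sum_i a_i=f-s,\qquad b=\sum_j b_j=f-m.$$

A player who chooses $\{k_t\}$ has the *regret*

$$E\int_0^\infty\big[(1-k_t)\,a(\pi_t)+k_t\,b(\pi_t)\big]\,dt,$$

which is the negative of the objective in Keller and Rady (2010). We call $o=a/b$ the *odds*. Their incentive to experiment is $I=a/(b-a)$ for $o<1$, and their symmetric strategy is

$$\kappa^\dagger=\begin{cases}0&\text{if }o\le r_1,\\ (I-k_0)/(N-1)&\text{if }r_1<o<r_2,\\ 1&\text{if }o\ge r_2,\end{cases}\qquad r_1=\frac{k_0}{k_0+1},\quad r_2=\frac{k_0+N-1}{k_0+N}.\tag{1}$$

Note that $r_2/r_1=R$.

We extend functions on $\Delta$ to $\mathbb R_+^\Theta$ by homogeneity, of degree zero for strategies and of degree one otherwise. Products of vectors are taken componentwise. Let $\mathcal C$ be the space of continuous functions, with the supremum norm on $\Delta$. Let $\mathcal D$ consist of those $v$ for which all iterates of the operators $\pi_\ell\,\partial/\partial\pi_\ell$ exist and lie in $\mathcal C$. The subspaces $\mathcal C_0$ and $\mathcal D_0$ consist of the functions that vanish on $Z=\{ab=0\}$, the set of beliefs at which the better arm is known.

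Write $\nu_n=\sum_\ell\nu_{n,\ell}$ and $q_{n,\ell}=d\nu_{n,\ell}/d\nu_n$. When source $n$ alone runs at unit speed, beliefs have the generator

$$G_nv(\pi)=\frac1{2\sigma_n^2}\sum_{\ell,\ell'}\rho_{n,\ell}\rho_{n,\ell'}\pi_\ell\pi_{\ell'}\frac{\partial^2v}{\partial\pi_\ell\partial\pi_{\ell'}}-\sum_\ell\bar\nu_{n,\ell}\pi_\ell\frac{\partial v}{\partial\pi_\ell}+\int v\big(q_n(g)\pi\big)\,\nu_n(dg).\tag{2}$$

By Euler's theorem, this is the operator of Keller and Rady (2010, Example 2.3) in homogeneous form. With all sources running, the generator is $\sum_{n\ge0}k_nG_n$. The separability condition asks that this be proportional to $\sum_{n\ge0}k_n$ when applied to payoff functions, which vanish on $Z$ in equilibrium. Accordingly, the sources are *separable* if

$$G_0v=G_1v=\dots=G_Nv\qquad\text{for all }v\in\mathcal D_0.\tag{3}$$

A *strategy* is a continuous function $\kappa:\Delta\to[0,1]$. A *play* for player $n$ against $\kappa$ consists of a progressively measurable action process $\{k_t\}$ and a belief process that solves the martingale problem on $\mathcal D$ for

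$$k_0G_0+\kappa(\pi_t)\sum_{n'\ne0,n}G_{n'}+k_tG_n.$$

The play is *conforming* if $k_t=\kappa(\pi_t)$. Conforming plays exist because the coefficients are continuous (Ethier and Kurtz, 1986, Section 4.5). We call $\kappa$ a *symmetric Markov perfect equilibrium* (MPE) if, from every initial belief, every conforming play minimizes each player's regret among all her plays. When the strategy induces a unique law of beliefs, this is the usual definition.

Lastly, we measure the size of news. A jump $g$ of source $n$ is *decisive* if $q_n(g)$ vanishes on all good states or on all bad states, and *inconclusive* otherwise. Let $\Lambda_+$ and $\Lambda_-$ be the smallest numbers in $[1,\infty]$ such that

$$q_{n,i}(g)\le\Lambda_+\,q_{n,j}(g)\qquad\text{and}\qquad q_{n,j}(g)\le\Lambda_-\,q_{n,i}(g)$$

for all $n,i,j$ and $\nu_n$-almost all inconclusive $g$, with the value $\infty$ if there is no such bound. Set $\Lambda=\Lambda_+\Lambda_-$. An inconclusive jump multiplies the odds by a factor in $[1/\Lambda_-,\Lambda_+]$, and a decisive jump takes the belief to $Z$.

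## 2 Examples

### 2.1 Brownian payoffs, Brownian background

Every arm has drift $\mu_\ell$ and volatility $\sigma$. The background signal has drift $\beta_\ell$ and volatility 1. There are no jumps, so $\Lambda=1$.

On the simplex, $G_1$ differentiates twice in the direction $(\pi_\ell(\mu_\ell-m))_\ell$, and $G_0$ does the same with $\beta$ in place of $\mu$. Hence $k_0G_0=kG_1$ for some $k>0$ if and only if $\beta_\ell$ is an affine function of $\mu_\ell$. In that case the game is the same as a separable one with background intensity $k$.

### 2.2 Poisson payoffs, Poisson background

Every arm pays unit lump-sums at rate $\mu_\ell>0$, and the background signal jumps by one at rate $\beta_\ell>0$. The Brownian parts are uninformative. Comparing the targets and rates of belief jumps shows that the sources are separable if and only if $\beta=\mu$. Here $\Lambda$ is finite, so $\Lambda<R$ whenever $k_0$ is small enough.

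### 2.3 Lévy payoffs, large news

Fix $h>1$ and $\delta>0$, and put $h_p=h+p\delta$ for $p=0,1,2,3$. News of type $p$ arrives at rate $\binom3ph_p$ in bad states and $\binom3ph_p^2$ in good states, so it multiplies the odds by $h_p$. The background signal delivers types 0 and 2. Every arm delivers types 1 and 3.

Third differences of quadratics vanish. So the sums

$$\sum_p\tbinom3ph_p,\qquad D=\sum_p\tbinom3ph_p(h_p-1),\qquad \omega=\sum_p\tbinom3p(h_p-1)^2,$$

taken over the two types of a source, are the same for all sources. Each source also delivers decisive news at rate $\omega$ in every state, and its Brownian part is uninformative. Thus $\Lambda=h+3\delta$ and $\omega\ge4(h-1)^2$.

This specification is compatible with any means $\mu_\ell$. Let the two inconclusive types be lump-sums of sizes $\epsilon$ and $2\epsilon$. Let decisive news be a lump-sum of size $g_\ell$, chosen so that the arm has mean $\mu_\ell$. If $\epsilon$ is small and the common drift is sufficiently negative, every $g_\ell$ exceeds $2\epsilon$ and $g_i>g_j$, so this news is indeed decisive.

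For $v=b\,\varphi(o)$ in $\mathcal C_0$, formula (2) becomes

$$G_nv=b\Big\{\sum_p\tbinom3ph_p\big[\varphi(h_po)-\varphi(o)\big]-D\,o\,\varphi'(o)-\omega\varphi(o)\Big\},\tag{4}$$

and therefore

$$(G_1-G_0)v=b\,\big[\Phi(h_3)-3\Phi(h_2)+3\Phi(h_1)-\Phi(h_0)\big],\qquad\Phi(t)=t\,\varphi(to).\tag{5}$$

The sources are not separable, since their news moves beliefs to different points.

## 3 Markov Equilibria and Separability

### 3.1 The regret function

We begin with some properties of the operators (2). They map $\mathcal D_0$ into itself and annihilate linear functions. They commute with each other and with every rescaling $v\mapsto v(\lambda\,\cdot)$, where $\lambda$ is a positive vector. We write $T_r$ for the rescaling that divides all good coordinates, and hence the odds, by $r$.

If $v\in\mathcal D$ attains its maximum over $\Delta$ at $\pi$, then $G_nv(\pi)\le0$. Subtracting a tangent linear function shows that $G_nv\le0$ everywhere if $v$ is concave.

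Let $H=\sum_{i,j}\sqrt{a_ib_j}$. Each source distinguishes $i$ from $j$, and

$$G_n\sqrt{\pi_i\pi_j}=-\Big[\frac{(\rho_{n,i}-\rho_{n,j})^2}{8\sigma_n^2}+\frac12\int\big(\sqrt{q_{n,i}}-\sqrt{q_{n,j}}\big)^2d\nu_n\Big]\sqrt{\pi_i\pi_j}.$$

So there is a $\gamma>0$, independent of $k_0$, such that

$$\sqrt{ab}\le H\le|\Theta|\sqrt{ab},\qquad G_nH\le-\gamma H\quad(n=0,\dots,N).\tag{6}$$

In particular, $E\,H(\pi_t)\le e^{-\gamma k_0t}H(\pi)$ along any play that starts at $\pi$.

For $v\in\mathcal C$, we understand equations involving $G_nv$ in the sense of distributions on the set of full-support beliefs. The integral term in (2) is a continuous function. The differential terms have constant coefficients when $v/\pi_{\ell_0}$ is expressed in the variables $\log(\pi_\ell/\pi_{\ell_0})$, for any fixed state $\ell_0$.

To smooth a function, we set $\tilde v(\pi)=E\,v(\lambda\pi)$. Here the $\lambda_\ell$ are independent, have mean one, and have a smooth density supported in $(e^{-\varepsilon/2},e^{\varepsilon/2})$. Smoothing maps $\mathcal C$ into $\mathcal D$ and $\mathcal C_0$ into $\mathcal D_0$. It preserves linear functions and concavity, commutes with $G_n$ and $T_r$, and satisfies $\tilde v\to v$ as $\varepsilon\to0$. An equation that holds while $\log o$ lies in an open interval holds pointwise after smoothing, once the interval is shortened by $\varepsilon$ at each end. By continuity it then also holds at beliefs without full support.

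**Lemma 1.** *Let $z\in\mathcal C$ satisfy $z\le0$ on $Z$. Suppose that two open intervals of odds cover $(0,\infty)$, and that on each of them either $z\le0$, or $Pz\ge0$ for some convex combination $P$ of $G_0,\dots,G_N$. Then $z\le0$.*

*Proof.* For small $\varepsilon$ the shortened intervals still cover $(0,\infty)$, so we may assume $z\in\mathcal D$. Suppose that $z-\eta H$ has a positive maximum on $\Delta$ for some $\eta>0$. At the maximizer $ab>0$ and $z>0$, so $Pz\ge0$ for some $P$. Then $P(z-\eta H)\ge\eta\gamma H>0$ there, which is impossible at a maximum. ∎

Let $c=\min\{a,b\}$. Under $\kappa^\dagger$, flow regret per unit of total intensity is

$$c^\dagger=\frac{(1-\kappa^\dagger)a+\kappa^\dagger b}{k_0+N\kappa^\dagger}.$$

This equals $a/k_0$, $b-a$ and $b/(k_0+N)$ in the three regions of (1). Hence

$$c^\dagger=T_{r_1}c-r_2T_{r_2}c.\tag{7}$$

The function $c^\dagger$ is thus built from two copies of one kink, placed at the two ends of the region where both arms are used.

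Define $U(\pi)=E\int_0^\infty c(\pi_t)\,dt$, where beliefs are driven by source 0 alone at unit speed. We have $E\,c(\pi_t)=E\,c(\lambda_t\pi)$, where $\lambda_t$ is the vector of likelihood ratios relative to the uniform mixture of states and the second expectation is under that mixture. So $U$ is concave, lies in $\mathcal C_0$, and satisfies

$$0\le U\le H/\gamma,\qquad G_0U=-c.$$

For $n\ge1$ put

$$y_n=G_nU+c=(G_n-G_0)U.$$

Neither $U$ nor $y_n$ depends on $k_0$. The next lemma, an argument of Wiener's Tauberian type, shows that the single function $U$ suffices to test for separability.

**Lemma 2.** *If $y_n=0$, then $G_n=G_0$ on $\mathcal D_0$.*

*Proof.* We first show that the functions $c(\lambda\,\cdot)$ span a dense subspace of $\mathcal C_0$. Let $\chi$ be a finite signed measure on $\Delta\setminus Z$ that annihilates all of them. For complex $\alpha$ with real part $1/2$,

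$$\int_0^\infty\min\{a,rb\}\,r^{\alpha-2}\,dr=\frac{a^\alpha b^{1-\alpha}}{\alpha(1-\alpha)}.$$

So $\chi$ annihilates $(\sum_i\lambda_ia_i)^\alpha(\sum_j\lambda_jb_j)^{1-\alpha}$ for every positive $\lambda$. Differentiate repeatedly in $\lambda$ at $\lambda=(1,\dots,1)$. Since $\alpha$ is not an integer, no coefficient vanishes. Hence $\sqrt{ab}\,\chi$ annihilates $o^{\alpha-1/2}$ times any monomial in the shares $a_i/a$ and $b_j/b$. The shares are bounded and, together with $o$, they determine the belief. Uniqueness of moments and of Fourier transforms gives $\chi=0$.

Now $(G_0-G_n)\tilde c=G_0\tilde y_n=0$. The operator $v\mapsto(G_0-G_n)\tilde v$ is bounded on $\mathcal C_0$ and commutes with rescalings, so by density it is zero. For $v\in\mathcal D_0$, let $\varepsilon\to0$. ∎

In view of (7), the candidate for equilibrium regret is

$$u^\dagger=T_{r_1}U-r_2T_{r_2}U.$$

It satisfies $G_0u^\dagger=-c^\dagger$ and $G_nu^\dagger=-c^\dagger+e_n$, where $e_n=T_{r_1}y_n-r_2T_{r_2}y_n$.

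**Lemma 3.** *Suppose that for each $n\ge1$ we have $e_n\in\mathcal C$, that $e_n=0$ for $o\ge r_1$, and that $e_n\ge-(b-a/r_1)$ for $o<r_1$. Then $\kappa^\dagger$ is a symmetric MPE with regret $u^\dagger$.*

*Proof.* Dynkin's formula holds for $u^\dagger$, as one sees by smoothing and letting $\varepsilon\to0$. Consider any play for player $n$. Since $\kappa^\dagger e_{n'}=0$ for all $n'\ge1$, the sum of $u^\dagger(\pi_t)$ and her accumulated regret has drift

$$(k_t-\kappa^\dagger)\,(b-a-c^\dagger+e_n).$$

The second factor equals $b-a/r_1+e_n\ge0$ for $o\le r_1$. It is zero for $r_1<o<r_2$, and it equals $r_2b-a\le0$ for $o\ge r_2$. So the drift is non-negative, and it is zero if the play conforms. Finally, $E\,u^\dagger(\pi_t)\to0$ by (6). ∎

For the converse we need to know what equilibrium implies, without assuming that payoffs are smooth.

**Lemma 4.** *Let $\kappa$ be a symmetric MPE and let $u$ be the regret of a conforming play, as a function of the initial belief. Then $u\in\mathcal C_0$. The sum of $u(\pi_t)$ and accumulated regret is a submartingale along any play and a martingale along a conforming one. For every $n\ge1$ and $k\in[0,1]$,*

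$$\Big(k_0G_0+\kappa\sum_{n'\ne0,n}G_{n'}+kG_n\Big)u+(1-k)a+kb\ \ge\ 0\tag{8}$$

*in the viscosity sense, and $u$ is a viscosity solution of the corresponding equation with $k=\kappa$. Here the integral terms are treated as given continuous functions.*

*Proof.* A player can use the strategy $a/(a+b)$, whose flow regret is $2ab/(a+b)\le H$. So $0\le u\le H/(\gamma k_0)$.

The martingale statements are the dynamic programming principle: plays, and conforming plays, remain such after conditioning on the past, and any play can be continued by a conforming one. In particular, the expected regret of a conforming play after time $T$ is at most $e^{-\gamma k_0T}H(\pi)/(\gamma k_0)$.

The coefficients are continuous and $\Delta$ is compact. So the laws of conforming plays are tight and their weak limits are conforming. Expected regret up to $T$ is continuous under weak convergence, and it follows that $u$ is continuous. The viscosity statements follow in the usual way from Dynkin's formula for test functions. ∎

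### 3.2 Necessity of separability

**Theorem 1.** *If the sources are separable, then $\kappa^\dagger$ is a symmetric MPE for every $k_0>0$. Conversely, the sources are separable if either of the following holds:*

*(A) with the sources and $N$ fixed, $\kappa^\dagger$ is a symmetric MPE for each $k_0$ in some sequence tending to zero;*

*(B) $\kappa^\dagger$ is a symmetric MPE for one $k_0$ at which $\Lambda<R$.*

The first statement is due to Keller and Rady (2010, 2020). It is the case $e_n=0$ of Lemma 3. For the converse we look at the two kinks in (7) in turn. The lower kink shows that $y_n$ vanishes for $o>1$, the upper kink extends this to $o>1/R$, and either hypothesis then removes what is left.

*Proof of the converse.* Let $\kappa^\dagger$ be a symmetric MPE with regret $u$, and put

$$\bar G=\frac{k_0G_0+G_1+\dots+G_N}{k_0+N}.$$

**Step 1: equations for $u$.** We claim that

$$\begin{aligned}G_nu&=-c^\dagger&&\text{on }\{r_1<o<r_2\},\quad n=0,\dots,N,\\ G_0u&=-c^\dagger&&\text{on }\{o<r_2\},\\ \bar Gu&=-c^\dagger&&\text{on }\{o>r_1\}.\end{aligned}\tag{9}$$

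We use the following result of Ishii (1995). For a linear degenerate elliptic equation with smooth coefficients and a continuous right-hand side, a continuous viscosity subsolution (or supersolution) is one in the sense of distributions. For constant coefficients the converse also holds, by smoothing.

On $\{r_1<o<r_2\}$, the strategy $\kappa^\dagger$ is smooth and lies in $(0,1)$. The left-hand sides of (8) for $k=0$ and $k=1$ are therefore non-negative distributions. Their combination with weights $1-\kappa^\dagger$ and $\kappa^\dagger$ is zero, so both vanish. Their difference gives $G_nu=a-b=-c^\dagger$ for $n\ge1$. The equation for $k=\kappa^\dagger$ then gives the same for $n=0$.

So $G_0u=-c^\dagger$ holds in the viscosity sense on $\{r_1<o<r_2\}$. At every point with $o\le r_1$, including those with $o=r_1$, the equation of Lemma 4 reads $k_0G_0u+a=0$, which is the same equation. It therefore holds in the viscosity sense, and hence in distributions, on all of $\{o<r_2\}$. The argument for $\bar G$ is identical.

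**Step 2A: under (A), $y_n=0$ on $\{o>1\}$.** Put $v=T_{r_1}^{-1}u$ and $c_R=T_{r_1}^{-1}c^\dagger=c-r_2T_Rc$. Then $0\le c_R\le c$. By (9),

$$G_0v=-c_R\ \text{ on }\{o<R\},\qquad\bar Gv=-c_R\ \text{ on }\{o>1\}.$$

Lemma 1, applied to $v-H/\gamma$, gives $0\le v\le H/\gamma$. On $\{o>R/2\}$ we therefore have

$$|v-U|\le H/\gamma\le|\Theta|\,a\sqrt{2/R}\,/\gamma.$$

On $\{o<R\}$ we have $G_0(v-U)=r_2T_Rc$, and $0\le T_Rc\le H/\sqrt R$. Lemma 1 now applies to both of the functions

$$\pm(v-U)-\frac{2|\Theta|}{\gamma\sqrt R}\,(a+H).$$

As $k_0\to0$ we have $R\to\infty$, so $v\to U$ and $c_R\to c$ uniformly. Passing to the limit in the equation $G_nv=-c_R$, which holds on $\{1<o<R\}$, proves the claim.

**Step 2B: under (B), $y_n=0$ on $\{o>1\}$.** Write $x=\log o$, $x_1=\log r_1$, $x_2=\log r_2$ and $J_\pm=\log\Lambda_\pm$. Take any $\varepsilon>0$ such that $J_++J_-+2\varepsilon<x_2-x_1$.

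If a function in $\mathcal D_0$ vanishes for $x\in(x',x'')$, then its image under any of the generators vanishes for $x\in(x'+J_-,\,x''-J_+)$. This is because inconclusive jumps from the smaller interval land in the larger one, and decisive jumps land in $Z$.

Fix $n\ge1$ and let $d=(G_0-G_n)\tilde c$. For $x<-\varepsilon$ we have $\tilde c=a$, and $G_na=0$. So for $x<-J_+-\varepsilon$ only decisive jumps contribute:

$$G_n\tilde c(\pi)=-\int_{\text{decisive}}a\big(q_n(g)\pi\big)\,\nu_n(dg).$$

The same holds for source 0. Thus $d$ coincides there with a linear function $d_+$ of the good coordinates. Likewise, for $x>J_-+\varepsilon$ it coincides with a linear function $d_-$ of the bad coordinates.

Let $w_0=G_0\tilde u+\tilde c^\dagger$ and $w_n=G_n\tilde u+\tilde c^\dagger$. By (9), $w_0$ vanishes for $x<x_2-\varepsilon$, and $w_n$ vanishes for $x_1+\varepsilon<x<x_2-\varepsilon$. Since $G_0$ and $G_n$ commute, (7) gives

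$$G_0w_n-G_nw_0=T_{r_1}d-r_2T_{r_2}d.\tag{10}$$

The band $x_1+J_-+\varepsilon<x<x_2-J_+-\varepsilon$ is non-empty and open. On it, the left-hand side of (10) is zero and the right-hand side is $d_--d_+$. So $d_+=d_-=0$, that is,

$$d=0\quad\text{unless}\quad-J_+-\varepsilon\le x\le J_-+\varepsilon.\tag{11}$$

Let $\bar w\in\mathcal D_0$ equal $w_n$ for $x<x_2-\varepsilon$ and zero for $x>x_1+\varepsilon$. For $x<x_2-J_+-\varepsilon$ we have $G_0\bar w=G_0w_n$, $G_nw_0=0$ and $T_{r_2}d=0$. Equation (10) then says

$$G_0\bar w=T_{r_1}d.$$

For $x>x_1+J_-+\varepsilon$ both sides vanish, so this equation holds everywhere. But $G_0\tilde y_n=d$, and Lemma 1 yields $\bar w=T_{r_1}\tilde y_n$. Hence $\tilde y_n=0$ for $x>\varepsilon$. Let $\varepsilon\to0$.

**Step 3: $y_n=0$ on $\{o>1/R\}$.** Let $k_0$ be any intensity at which $\kappa^\dagger$ is an MPE, and put

$$v=T_{r_2}^{-1}\big(T_{r_1}U-u\big)/r_2.$$

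By Step 2, all the generators map $T_{r_1}U$ to $-T_{r_1}c$ on $\{o>r_1\}$, and $G_0$ does so everywhere. With (7) and (9), this gives

$$G_0v=-c\ \text{ on }\{o<1\},\qquad\bar Gv=-c\ \text{ on }\{o>1/R\},\qquad G_nv=-c\ \text{ on }\{1/R<o<1\}.\tag{12}$$

Take $r\in(1/R,1)$. We have $G_0T_rU=-T_rc$ everywhere and, by Step 2, $\bar GT_rU=-T_rc$ on $\{o>r\}$. Moreover $rT_rc\le c\le T_rc$. Apply Lemma 1 to $v-T_rU$ and to $rT_rU-v$, using $G_0$ on $\{o<1\}$ and $\bar G$ on $\{o>r\}$. We obtain

$$rT_rU\le v\le T_rU.$$

Letting $r\uparrow1$ shows that $v=U$.

By (12) and Step 2, $y_n$ now vanishes on $\{1/R<o<1\}$ and on $\{o>1\}$, and $y_1+\dots+y_N=0$ on $\{o>1/R\}$. It remains to exclude a singular part on $\{o=1\}$. Concavity of $U$ gives $y_n\le c$ for every $n$, and hence $y_n\ge-(N-1)c$ on $\{o>1/R\}$. So $y_n$ is a locally bounded function there, and it vanishes outside a null set.

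**Step 4: conclusion.** Under (A), $R\to\infty$ along the sequence, so $y_n=0$.

Under (B), Step 3 gives $\tilde y_n=0$ for $x>-\log R+\varepsilon$, while (11) gives $G_0\tilde y_n=0$ for $x<-J_+-\varepsilon$. These two intervals overlap, so $\tilde y_n=0$ by Lemma 1. Letting $\varepsilon\to0$ gives $y_n=0$.

In both cases Lemma 2 yields (3). ∎

Replacing $(k_0,G_0)$ by $(k,\,k_0G_0/k)$ changes neither the game nor $\Lambda$. So part (B) also covers attempts to rescue formula (1) by inserting an "effective" background intensity $k$, with $R$ evaluated at $k$.

### 3.3 A non-separable game with the same equilibrium

**Theorem 2.** *Fix $N$, $k_0$, $s$ and the means $\mu_\ell$, and let $\bar\Lambda>R$. There are sources with identical arms and $\Lambda<\bar\Lambda$ for which $\kappa^\dagger$ is a symmetric MPE, although (3) fails. Indeed, if $u$ is the equilibrium regret, then $G_0u$ is not a constant multiple of $G_1u$.*

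*Proof.* Use Example 2.3 with $R<h<h+3\delta<\bar\Lambda$, and with $\delta$ so small that

$$\frac{2\delta}{(h-1)^2}\le1-\frac Rh.\tag{13}$$

Let $\{o_t\}$ be the process of odds generated in a bad state by the inconclusive news of source 0, starting from $o$. Then $U=b\,\varphi(o)$ with

$$\varphi(o)=E\int_0^\infty e^{-\omega t}\min\{o_t,1\}\,dt.$$

The function $\varphi$ is concave and increasing, with $\varphi(0)=0$ and $\varphi\le1/\omega$. It is continuously differentiable on $(0,\infty)$, by (4) and $G_0U=-c$.

The choice of $\omega$ makes the braces in (4) vanish for the function $1/o$. So $e^{-\omega t}/o_t$ is a martingale. The odds have no downward jumps, and hence for $o\ge1$ the time $\tau$ at which they first reach 1 satisfies $E\,e^{-\omega\tau}=1/o$. It follows that

$$\varphi(o)=\frac1\omega-\Big(\frac1\omega-\varphi(1)\Big)\frac1o\qquad(o\ge1).$$

Now apply (5) to $U$. For $o\ge1/h$, the function $\Phi$ is affine on $[h_0,h_3]$, so $y_1=0$. For all $o$, we have $\Phi'(t)=\varphi(to)+to\,\varphi'(to)\in[0,2/\omega]$. The three first differences of $\Phi$ therefore lie in $[0,2\delta/\omega]$, and

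$$|y_1|\le\frac{4\delta}{\omega}\,b\le\frac{\delta}{(h-1)^2}\,b.\tag{14}$$

Consequently $e_1=T_{r_1}y_1-r_2T_{r_2}y_1$ is continuous and vanishes for $o\ge r_2/h$, where $r_2/h<r_1$. For $o<r_2/h$, inequalities (13) and (14) give

$$|e_1|\le\Big(1-\frac Rh\Big)b\le\Big(1-\frac o{r_1}\Big)b=b-\frac a{r_1}.$$

By Lemma 3, $\kappa^\dagger$ is a symmetric MPE with regret $u^\dagger$.

The sources are not separable, so $y_1\ne0$ by Lemma 2. Let $o^*$ be the supremum of the odds at which $y_1\neq0$. Then $e_1$ is non-zero at some odds in $(r_1o^*,r_2o^*)$, and $G_1u^\dagger\ne G_0u^\dagger$ there. For $o>r_1$ the two are equal and non-zero, so they are not proportional. ∎

For instance, $k_0=1$, $h=4$ and $\delta=1$ satisfy (13) for every $N$. The background signal then multiplies the odds by 4 or 6, at rates 4 and 18 in bad states. An arm multiplies them by 5 or 7, at rates 15 and 7. Decisive news arrives at rate 84.

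The efficient benchmark of Keller and Rady (2010) survives in this construction as well. Put $r_0=k_0/(k_0+N)$, so that $o=r_0$ means $I=k_0/N$, and let $u^*=T_{r_0}U/(k_0+N)$. If total experimentation is $K$, the sum of $u^*(\pi_t)$ and average accumulated regret has drift

$$\frac{K-N}{N}\,(r_0b-a)\quad\text{for }o\ge r_0,\qquad K\Big[\frac{b-a/r_0}{N}+\frac{T_{r_0}y_1}{k_0+N}\Big]\quad\text{for }o<r_0.$$

The term $T_{r_0}y_1$ vanishes for $o\ge r_0/h$, so the bracket is non-negative by (13) and (14). It is therefore optimal to choose $K=N$ when $I>k_0/N$ and $K=0$ otherwise.

### 3.4 Equilibria that depend only on $m$ and $f$

Theorem 1 concerns the particular function (1). In the Brownian case, no other function of $m$ and $f$ can take its place.

**Theorem 3.** *In Example 2.1, suppose that there are at least four states and that the $\mu_\ell$ are distinct. There is a symmetric MPE that depends only on $(m,f)$ if and only if $\beta_\ell$ is an affine function of $\mu_\ell$, that is, $k_0G_0=kG_1$ for some $k>0$. Any such MPE is given by (1) with $k$ in place of $k_0$.*

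With three or fewer states with distinct means, $(m,f)$ determines the belief, and the property has no content.

The unknown strategy is merely continuous, so Step 1 above is not available. We replace it by a deviation that brings experimentation forward and later withholds the same amount. Such shifts of effort over time are familiar from Bonatti and Hörner (2011).

**Lemma 5.** *In Example 2.1, with any number of states, let $\kappa$ be a symmetric MPE with regret $u$, and put $V=(N-1)\kappa\,(b-a)$. On the set of full-support beliefs where $0<\kappa<1$,*

$$G_1u=a-b,\qquad k_0G_0u=V-a.$$

*Proof.* If a player's opponents use $\kappa$ and she brings total experimentation to $K$, her flow regret is $a-V+K(b-a)$.

Fix a belief in the set, and let $K^\circ$ be the value of $N\kappa$ there. Choose $\eta>0$ and a neighbourhood $O$ on which $|N\kappa-K^\circ|<\eta$ and a single player can bring about any total in $[K^\circ-2\eta,K^\circ+2\eta]$. Fix $K\in[K^\circ+\eta,K^\circ+2\eta]$. Take a prior $\pi$ in a smaller neighbourhood $O'$ whose closure lies in $O$.

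Let $\Pi(t,\tau)$ be the posterior after $k_0t$ units of the background signal and $\tau$ units of pooled observations on the arms. Given a fine time grid, let the clock $\tau_t$ run at the speed $N\kappa(\Pi(t',\tau_{t'}))$, where $t'$ is the last grid point before $t$. For small $\theta>0$, define a second clock by

$$\hat\tau_t=\max\Big\{\tau_t,\ K\min\{t,\theta\}+(K^\circ-2\eta)(t-\theta)^+\Big\}.$$

Since $\hat\tau\ge\tau$, the observations made under $\hat\tau$ suffice to compute $\tau$. So a deviating player can implement $\hat\tau$ until $\Pi(t,\tau_t)$ or $\Pi(t,\hat\tau_t)$ leaves $O$. Thereafter let her conform. Write $M_t$ for the submartingale of Lemma 4 along this play.

Consider the event that $\Pi(t,\tau)\in O$ for all $t\le4\theta$ and $\tau\le4N\theta$. Its complement has probability $o(\theta)$. Here and below, $o(\theta)$ denotes a term that is negligible relative to $\theta$, uniformly in $\pi\in O'$ and in the grid. On the event, $\hat\tau_t=Kt$ for $t\le\theta$. Also $\hat\tau_{4\theta}=\tau_{4\theta}$, because

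$$K\theta+3(K^\circ-2\eta)\theta\le4(K^\circ-\eta)\theta\le\tau_{4\theta}.$$

By continuity of $a$, $b$ and $V$,

$$E\,M_\theta=E\,u\big(\Pi(\theta,K\theta)\big)+\theta\,\big[a-V+K(b-a)\big](\pi)+o(\theta),$$

$$E\,M_{4\theta}=E\Big[u\big(\Pi(4\theta,\tau_{4\theta})\big)+4\theta\,(a-V)(\pi)+\tau_{4\theta}\,(b-a)(\pi)\Big]+o(\theta).$$

Up to $o(\theta)$, the last expectation is also that of terminal $u$ plus accumulated regret along the clock $\tau$. As the grid is refined, the process $\Pi(t,\tau_t)$ converges weakly along a subsequence to a conforming play, for which that expectation is $u(\pi)$.

Since $u(\pi)\le E\,M_\theta\le E\,M_{4\theta}$, we conclude that

$$\frac{E\,u(\Pi(\theta,K\theta))-u(\pi)}{\theta}\ \longrightarrow\ -\big[a-V+K(b-a)\big](\pi)$$

uniformly on $O'$. In logarithmic coordinates the expectation is a convolution, so the left-hand side converges in distributions to $(k_0G_0+KG_1)u$. Using two values of $K$ gives both equations. ∎

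*Proof of Theorem 3.* The "if" part follows from Theorem 1. For the rest, let $\kappa$ be a symmetric MPE that depends only on $(m,f)$, or equivalently on $(a,b)$. Since $u=0$ on $Z$, we have $\kappa=0$ where $a=0$ and $\kappa=1$ where $b=0$. We shall twice use the following observation.

($*$) *If $k>0$ and $V=a-k(b-a)$ wherever $0<\kappa<1$, then $\kappa$ is given by (1) with $k$ in place of $k_0$.*

Indeed, wherever $0<\kappa<1$ the hypothesis says that $I=k+(N-1)\kappa$. By continuity, $\kappa$ is then 0 on the connected set $\{I\le k\}$ and 1 on the connected set $\{I\ge k+N-1\}$, where $I=\infty$ for $o\ge1$. On any segment between these sets, $\kappa$ takes every value in $(0,1)$, and it can do so only at the point that the formula prescribes.

*Edges.* On the edge of $\Delta$ spanned by $i$ and $j$, we have $k_0G_0=k_{ij}G_1$ with

$$k_{ij}=k_0\sigma^2(\beta_i-\beta_j)^2/(\mu_i-\mu_j)^2>0.$$

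By Lemma 5 for the two-state game and by ($*$), $\kappa$ is given on this edge by (1) with $k_{ij}$ in place of $k_0$.

The image $Q$ of $\Delta$ under $(a,b)$ is a convex polygon. Its boundary consists of a segment or a point on each axis and two slanted sides, each of which is the image of such an edge. Regard $\kappa$ and $V$ as continuous functions on $Q$, and let $O=\{0<\kappa<1\}\subset Q$. Then $O$ meets the boundary of $Q$ in one open interval on each slanted side, and $\kappa$ is injective on each of these intervals.

*The function $V$ is locally affine on $O\cap\operatorname{int}Q$.* Apply $G_1$ to the second equation of Lemma 5. Since $G_1G_0u=G_0(a-b)=0$, we obtain $G_1V=0$. In the variables $(a,b)$ this reads

$$\xi^\top(\nabla^2V)\,\xi=0,\tag{15}$$

where $\xi_1$ and $\xi_2$ are the covariances of $\mu$ with $(\mu-s)^+$ and $(s-\mu)^+$. With $S_1$ and $S_2$ the second moments of these two variables,

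$$\xi_1=S_1-a(a-b)>0,\qquad-\xi_2=S_2+b(a-b)>0.$$

We claim that the direction of $\xi$ varies along some segment of full-support beliefs on which $(a,b)$ is constant. There are two cases.

- If three states lie on one side of $s$, move probability among them so as to keep their total mass and first moment fixed. This changes one of $S_1,S_2$ and leaves the other unchanged.
- Otherwise there are two states on each side. Keeping $a$ fixed, move weight to the good state nearer $s$; this raises the probability of the good states and lowers $S_1$. Keeping $b$ fixed, offset this by moving weight to the bad state farther from $s$; this raises $S_2$.

In both cases $\xi_1/\xi_2$ is strictly monotone along the segment.

Complete $(a,b)$ to a system of affine coordinates on $\Delta$. The distribution $\nabla^2V$ does not depend on the additional coordinates, and $\xi$ is smooth, so (15) holds for each fixed value of them. Three values at which the vectors $\xi$ are pairwise non-parallel give three linear equations for the entries of $\nabla^2V$. Their coefficient matrix is smooth and locally invertible. Hence $\nabla^2V=0$.

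*The set $O$ is connected.* Since $Q$ is convex, $V$ coincides with a single affine function $A$ on each component $O_1$ of $O$. Take a point of $O_1\cap\operatorname{int}Q$ with $a\ne b$, and let $t$ be the value of $\kappa$ there. Choose a line through this point on which $A=(N-1)t(b-a)$, and consider its chord in $Q$.

The set of points of the chord that lie in $O_1$ and have $\kappa=t$ is closed, by continuity. It is also relatively open, because $V=A$ on $O_1$ and the chord meets the diagonal $\{a=b\}$ at most once. So it is the whole chord. The two endpoints lie in $O$ and share the value $t$, so they lie on different slanted sides. Thus every component meets both boundary intervals, and there is only one component.

*Conclusion.* On the line through each slanted side, $A-a$ is a negative multiple of $b-a$. So $A-a$ vanishes at the points where these two lines cross the diagonal. The two points are distinct, and hence $A-a$ vanishes on the whole diagonal. Therefore $A=a-k(b-a)$ for some $k>0$.

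By ($*$), $\kappa$ is given by (1) with $k$ in place of $k_0$. Theorem 1(B), applied to $(k,\,k_0G_0/k)$ with $\Lambda=1$, gives $k_0G_0=kG_1$ on $\mathcal D_0$. ∎

## 4 Concluding Remarks

With finitely many states and Lévy sources, the separability condition of Keller and Rady (2010) cannot be weakened if their symmetric equilibrium is to persist for all background intensities. At a fixed intensity there is room to weaken it, but only when inconclusive news spans at least the region in which players use both arms. In Section 3.3, the sources differ in their value to a player only at beliefs so pessimistic that she strictly prefers the safe arm anyway. The same example shows that Theorem 3 does not extend to all Lévy sources, whatever the number of states.

We have not settled the boundary case $\Lambda=R$. Nor do we characterize, or prove the existence of, equilibria in non-separable games in general. Our arguments use the fact that the generators commute, so they do not cover an unknown state that switches over time.
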